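# Local Sequential Algorithms That Stay Sequential in the CONGEST Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a greedy graph algorithm that may visit the nodes in any order and reads only the neighbors of the current node. Kawarabayashi and Schwartzman call such algorithms *orderless-local*, and show that a legal $c$-coloring lets one run them in $O(c)$ CONGEST rounds. With unbounded messages, polylogarithmically many rounds always suffice. We show that with small messages the coloring method is, as a general method, optimal on every graph.

We give an explicit orderless-local algorithm, with $O(\log n)$-bit values and private inputs of polynomial size, whose simulation on any graph $G$ takes at least $\chi(G)-1$ rounds. Given an optimal coloring, this is exactly tight. The bound holds for randomized simulations that choose the order freely. In fact, a $T$-round simulation on random inputs computes a legal $(T+1)$-coloring.

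Polynomial lower bounds persist without large values and without private inputs. With private inputs and $O(\epsilon^{-2})$ possible values, we obtain $\Omega(n^{1-\epsilon})$ rounds. When the only inputs are $O(\log n)$-bit edge weights, we obtain $\Omega(n^{1/3})$ rounds for $O(\log n)$-bit values and $\Omega(n^{1/10})$ rounds for one-bit values. Thus the simulation of SLOCAL in LOCAL has no CONGEST analogue, even for radius one and binary decisions.

## 1 Introduction

Many distributed graph problems, such as maximal independent set and $(\Delta+1)$-coloring, have a trivial sequential solution: visit the nodes in an arbitrary order, and let each decide according to what its neighbors have done. One would like a general method for turning such a solution into a fast distributed algorithm.

In the LOCAL model, where messages are unbounded, there is one. By the results of Ghaffari, Kuhn and Maus [11] and of Rozhoň and Ghaffari [20], every algorithm of this kind can be simulated in $\operatorname{polylog} n$ rounds. The simulation gathers whole clusters at single nodes, so it does not work with the $O(\log n)$-bit messages of the CONGEST model. There the general method is to color the graph and process one color class per round. Kawarabayashi and Schwartzman [15] formalized this method for the class of *orderless-local* algorithms. It can take $\Delta$ rounds, where $\Delta$ is the maximum degree, and they asked which algorithms allow a running time sublinear in $\Delta$. They achieved it for several cut problems.

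This leaves open whether the coloring method can be beaten in general. We show that it cannot. More precisely, once nodes may hold private inputs of polynomial size, there is one orderless-local algorithm whose simulation is equivalent to coloring, on every family of graphs. We then obtain polynomial lower bounds under much stricter conditions. Table 1 summarizes the results.

| Network | Values | Inputs | Lower bound | Theorem |
|---|---|---|---|---|
| Every graph $G$ | $O(\log n)$ bits | private | $\chi(G)-1$ | 5 |
| Clique | $O(\epsilon^{-2})$ values | private | $\Omega(n^{1-\epsilon})$ | 9 |
| Clique | one bit | private | $\Omega((n/\log^2 n)^{1/3})$ | 11 |
| Clique with leaves | $O(\log n)$ bits | edge weights | $\Omega(n^{1/3})$ | 12 |
| Clique with leaves, broadcast only | $O(\log n)$ bits | edge weights | $\Omega(\Delta)$ | 12 |
| Clique with leaves | one bit | edge weights | $\Omega(n^{1/10})$ | 12 |

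**Table 1.** Randomized CONGEST lower bounds for simulating explicit orderless-local algorithms. Private inputs have polynomial size and weights have $O(\log n)$ bits. In LOCAL, every row takes at most $\operatorname{polylog} n$ rounds.

### 1.1 Tools and results

The usual way to prove a CONGEST lower bound is to show that much information must cross a small cut. This is impossible here, since a sequential execution sends only one value in each direction of an edge. We must bound the amount of interaction instead. A fixed chain of dependencies does not help either, because the simulator chooses the order.

Our first algorithm creates a long chain of dependencies in every order. Each node holds a polynomial. It evaluates the polynomial on the output of its deepest assigned neighbor, and records its own depth. The depths form a legal coloring, as in the proof of the Gallai–Roy theorem, so some chain of evaluations has length $\chi(G)$. The simulator may have exponentially many chains to choose from. We prove that it still gains only one evaluation per round.

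The same argument covers the second tool of [15], which is to drop the monochromatic edges of a defective coloring. However a $T$-round simulation chooses edges to drop, it computes a $(T+1)$-coloring whose monochromatic edges are all dropped.

The applications in [15] use a constant number of values, and this case needs new ideas. A node can no longer record its depth. Moreover, if nodes choose unrelated letters, the simulator can schedule next a node that writes the letter it wants. We therefore let groups of nodes share a polynomial and write its values together. Information is stored in the *number* of members that wrote each letter, which does not depend on who is scheduled. A tree of such counters forces a chain of length $\Omega(n^{1-\epsilon})$ in every order. A second construction converts any deterministic orderless-local algorithm into one with binary values, at a polynomial cost in the size of the graph.

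Finally, we remove the private inputs by storing them on pendant edges, which add no bandwidth between the original nodes. On the clique itself this would require a breakthrough: with $O(\log n)$ input bits per edge, such lower bounds for explicit problems run into the circuit complexity barrier of [9].

The algorithms above are built to be hard. Appendix B shows that a natural one, first-fit allocation of bundles of channels, needs $n-1$ rounds on the clique. We leave open the complexity of ordinary first-fit coloring, and the best exponents for one-bit values.

### 1.2 Previous research

**Greedy problems.** Polylogarithmic deterministic CONGEST algorithms have been found problem by problem, for example for maximal independent set [6, 20] and $(\Delta+1)$-coloring [4]. Lower bounds for maximal independent set [2] and first-fit coloring [10] hold in LOCAL, so they are at most polylogarithmic. We know of no earlier CONGEST lower bound beyond that range for a problem solved by an orderless-local algorithm with $O(\log n)$-bit values.

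**Separating CONGEST from LOCAL.** Balliu et al. [3] give a bounded-degree labeling problem with logarithmic LOCAL complexity and polynomial CONGEST complexity. It has no orderless-local algorithm, since on bounded-degree graphs those take $O(\log^* n)$ rounds. Blin et al. [5] prove CONGEST lower bounds for the lexicographically first maximal independent set and coloring, where the order is prescribed. Karp, Upfal and Wigderson [14] prove a polynomial round lower bound for finding a matroid basis, in a query model.

**Pointer chasing.** The classical problem [18] fixes the order in which the functions are applied. Our analysis uses a variant of the density-restoring partition of Göös, Pitassi and Watson [13], which is related to presampling [7]. Mao, Yang and Zhang [17] applied such partitions to two-party pointer chasing. Tracking the longest known chain is standard for hash chains [16].

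**Writing in adversarial order.** Our counters are related to codes for write-once memories [19] and to the game of Gilmer, Koucký and Saks [12], where an adversary chooses the order in which cells are written. Moving records down a tree of buffers is an idea from external-memory algorithms [1].

## 2 Preliminaries

**Orderless-local algorithms.** Every node $v$ of a graph $G=(V,E)$ has a variable $X_v$, initially unassigned. The nodes are visited in some order $\pi$. When $v$ is visited, a fixed rule sets $X_v$ once and for all. The rule sees $n$, the input of $v$, the identifiers of $v$ and its neighbors, the incident edge weights, and the current values of the neighbors. We write $OL(G,\pi)$ for the result.

All our rules are deterministic. We define them on the instances and partial assignments that arise in the proofs; elsewhere they are arbitrary. A private input can also be viewed as the node's random string in the formulation of [15], whose simulation reproduces a sequential execution for every fixed choice of these strings.

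A function $f$ of the assignment is a *local utility function* [15] if each node $v$ can compute, from the information above, how $f$ changes when $X_v$ changes.

**Simulation.** In CONGEST, each edge carries $O(\log n)$ bits per round in each direction. In broadcast CONGEST, a node must send the same message to all its neighbors. A distributed algorithm *simulates* an orderless-local algorithm if, on every input, with probability at least $1/2$ its output is $OL(G,\pi)$ for some $\pi$. The order may depend on all inputs and coins, and need not be reported.

Given a legal $c$-coloring, $c-1$ rounds suffice when a message can hold one value [15]. Our lower bounds allow shared randomness, unbounded local computation, and advance knowledge of the unweighted topology. Throughout, $n$ is sufficiently large, and constants may depend on the constant in the bandwidth.

**Chains.** Let $\mathbb F$ be the field of size $R=2^b$. We call its elements *words*. There are $m$ players, and player $i$ holds a polynomial $h_i$ over $\mathbb F$ of degree less than $s\le R$. The polynomials are independent and uniformly random. A *chain of length $L$* is a sequence $(i_1,y_1),\dots,(i_L,y_L)$ in which consecutive players are distinct and
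$$y_t=h_{i_t}(y_{t-1})\quad\text{for all }t,\qquad\text{where }y_0=0 .$$

In each round of a *board protocol*, all players simultaneously post $w$ bits each. A message depends on the player's polynomial, the earlier posts and public coins. The following theorem is proved in Appendix A.

**Theorem 1.** *Suppose that $s>r(2w/b+1)$. Consider an $r$-round board protocol, and a sequence of length $r+1$ determined by the final board and the public coins. This sequence is a chain with probability at most $3rm^3s^2/\sqrt R$.*

From now on $b=30\lceil\log_2 n\rceil$, so $\sqrt R\ge n^{15}$.

**Corollary 2.** *Let a network contain $m\le n$ disjoint parts. Suppose that the inputs in part $i$ depend only on $h_i$ and public coins, and that all other inputs are public. Consider an algorithm with $T<n$ rounds. Suppose that $w$ bits describe the messages leaving any part in one round, and also the outputs of any part. If*
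$$(T+1)(2w/b+1)<s\le n^4,$$
*then any fixed procedure that reads the outputs finds a chain of length $T+2$ with probability at most $3/n^3$.*

*Proof.* Make all coins public. Player $i$ simulates part $i$ and posts its outgoing messages. Everyone simulates the nodes outside the parts. In one extra round the players post their outputs. Theorem 1 with $r=T+1$ gives the bound $3\cdot n\cdot n^3\cdot n^8/n^{15}$. ∎

## 3 Hard orderless-local algorithms

We begin with an algorithm that is hard on every graph. The input of node $v$ is a polynomial $h_v$ of degree less than $s$, given as $s$ words. Its value $X_v=(t_v,p_v,x_v,y_v)$ consists of a *level* in $[n]$, a *parent*, and two words. This takes $O(\log n)$ bits.

> **Algorithm 1:** `Chain`, the rule for node $v$
>
> 1. If no neighbor is assigned, set $X_v=(1,\bot,0,h_v(0))$.
> 2. Otherwise, let $u$ be an assigned neighbor of maximum level, breaking ties by identifier. Set $X_v=(t_u+1,\,u,\,y_u,\,h_v(y_u))$.

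We use three local conditions.

- **(a)** For a node $v$: we have $y_v=h_v(x_v)$, and either $(t_v,p_v,x_v)=(1,\bot,0)$ or $p_v$ is a neighbor of $v$.
- **(b)** For an edge $uv$: if $p_v=u$, then $t_v=t_u+1$ and $x_v=y_u$. The same holds with $u$ and $v$ exchanged.
- **(c)** For an edge $uv$: we have $t_u\ne t_v$.

An assignment is *consistent* if (a) and (b) hold everywhere. Let $f$ be the number of nodes satisfying (a) plus the number of edges satisfying both (b) and (c). Changing $X_v$ affects only the conditions of $v$ and its edges, so $f$ is a local utility function.

**Lemma 3.** *Run `Chain` in any order on a spanning subgraph $G'$ of $G$. The result is consistent on $G$, and its levels legally color $G'$. If $G'=G$, then $f=|V|+|E|$.*

*Proof.* Conditions (a) and (b) follow directly from the rule. On every edge of $G'$, the endpoint visited later receives the larger level. ∎

**Lemma 4.** *There is a constant $C$ such that the following holds whenever $T<n$ and $C\Delta(T+1)\le s\le n^4$, where $\Delta\ge1$. On independent random polynomials, a $T$-round CONGEST algorithm outputs a consistent assignment with a level above $T+1$ with probability at most $3/n^3$. In broadcast CONGEST, the condition $C(T+1)\le s\le n^4$ suffices.*

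*Proof.* Start at a node of level $t\ge T+2$ and follow parents. By consistency, we obtain a path $v_t,\dots,v_1$ in which $v_i$ has level $i$. Moreover, $y_{v_1}=h_{v_1}(0)$ and $y_{v_i}=h_{v_i}(y_{v_{i-1}})$. So the pairs $(v_i,y_{v_i})$ with $i\le T+2$ form a chain, and we found it by reading the outputs.

Apply Corollary 2 with one node per part. We can take $w=O(\Delta\log n)$ in CONGEST and $w=O(\log n)$ in broadcast CONGEST. ∎

If $T\le\chi(G)-2$, every assignment with $f=|V|+|E|$ is consistent and has a level above $T+1$. The two lemmas therefore give our main theorem.

**Theorem 5.** *Let $G$ be any graph with $n$ nodes and at least one edge.*

1. *Let $C\Delta\chi(G)\le s\le n^4$. Simulating `Chain` on $G$ with inputs of $s$ words requires at least $\chi(G)-1$ CONGEST rounds. So does attaining, with probability $1/2$, the utility that `Chain` guarantees in every order.*
2. *Run any $T$-round CONGEST algorithm on random inputs, with $T$ and $s$ as in Lemma 4. Except with probability $3/n^3$, the following holds: if the output is an execution of `Chain` on a spanning subgraph $G'$, then its levels are a legal $(T+1)$-coloring of $G'$.*

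In the second part, $G'$ may depend on the inputs. A $c$-coloring of $K_n$ leaves at least a $1/c-1/n$ fraction of the edges monochromatic. Hence a simulation that may drop an $\epsilon$-fraction of the edges of $K_n$ still needs $T+1\ge 1/(\epsilon+1/n)$. For $\epsilon\ge 1/n$, this matches the $O(\epsilon^{-1})$ rounds of the random coloring in [15].

**Corollary 6.** *For every family of graphs and every $T=T(n)\ge1$, the following are equivalent for CONGEST algorithms with success probability $1-O(1/n)$.*

1. *Every orderless-local algorithm with $O(\log n)$-bit values and polynomial-size private inputs can be simulated in $O(T)$ rounds.*
2. *A legal $O(T)$-coloring can be computed in $O(T)$ rounds.*

*Proof.* The second statement implies the first by [15]. Conversely, let each node sample a polynomial with $s=n^4$, simulate `Chain`, and output its level. If the simulation takes fewer than $n$ rounds, Theorem 5 bounds the number of colors. Otherwise, use the fact that there are at most $n$ levels. ∎

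### 3.1 A constant number of values

Fix $\epsilon\in(0,1)$, and let $D=\lceil2/\epsilon\rceil$ and $a=\lfloor n^{1/D}\rfloor$. The network is $K_n$ with identifiers $1,\dots,n$. We view the first $a^D$ nodes as the leaves of a complete $a$-ary tree of depth $D$. The other nodes take a dummy value and are ignored.

A *group* is a non-root vertex of the tree, and its *members* are the leaves in its subtree. Each group $g$ has a polynomial $h_g$ with $s=n^4$, which is part of the input of every member.

**Records.** A *record* is a tuple $(j,t,g,y)$ with $j\in[D]$, $t\in[n]$, a group $g$ and a word $y$. It says that $(g,y)$ is the $t$-th element of a chain among the groups of depth $j$. There are $n^{O(1)}$ possible records, so we can encode them injectively as vectors in $\mathbb Z_a^d$ with $d=O(D)$.

**Values.** A value is a pair in $[D]\times([d]\cup\{\mathsf{new},\mathsf{move}\})$, so there are $O(\epsilon^{-2})$ values. Given a partial assignment, we make the following definitions for a group $g$ of depth $j$.

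- Its *counter* is $c(g)\in\mathbb Z_a^d$, where $c(g)_i$ is the number of members with value $(j,i)$, modulo $a$.
- Its *load* is the number of members with value $(j,\mathsf{new})$ or $(j,\mathsf{move})$, minus the number with value $(j+1,\mathsf{move})$.
- It is *empty* if its load is $0$ and *full* if its load is $1$. A full group *holds* the record encoded by its counter.

The root is always considered empty. The *head* of depth $j$ is the held record $(j,t,g',y)$ with the largest $t$. If there is none, the head is $(j,0,\bot,0)$.

**Jobs.** A full group has no job. For an empty group $g$ of depth $j$, let $(j,t,g',y)$ be the head of that depth. There are three cases.

- If the parent of $g$ is full, then $g$ has a *copying job*. Its target is the parent's counter.
- If the parent is empty and $g'\ne g$, then $g$ has a *creating job*. Its target is the encoding of $(j,t+1,g,h_g(y))$.
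- Otherwise $g$ is *resting*, and has no job.

Every member of $g$ can compute its job, since it sees all values and knows $h_g$.

> **Algorithm 2:** `TreeChain`, the rule for node $v$
>
> 1. Among the groups that contain $v$ and have a job, let $g$ be the one of smallest depth $j$.
> 2. If $c(g)$ differs from the target, set $X_v=(j,i)$, where $i$ is the first coordinate in which they differ.
> 3. Otherwise, set $X_v=(j,\mathsf{move})$ for a copying job and $X_v=(j,\mathsf{new})$ for a creating job.

**Lemma 7.** *In every execution the rule is well defined, and each record, once created, is always held by exactly one group. For each $j$, the records with first entry $j$, ordered by $t$, form a chain whose players are the groups of depth $j$.*

*Proof.* We use induction on the steps. Writing $(j,i)$ changes only the counter of an empty group. Writing $(j,\mathsf{move})$ fills an empty group and empties its full parent. Their counters are equal, so the record moves down one level. Writing $(j,\mathsf{new})$ fills an empty group with a record that extends the chain of depth $j$, and this group differs from the previous player of that chain. In particular, all loads remain in $\{0,1\}$.

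Before $v$ is visited, the group $\{v\}$ is empty and has created no record. It therefore has a job, and line 1 is well defined. ∎

**Lemma 8.** *In every order, the final assignment contains a chain of length $\Omega(n^{1-\epsilon})$ at some depth.*

*Proof.* Let $M$ be the number of records created. Each of the $a^D$ nodes performs one step on one job. A job with a fixed target is completed after at most $d(a-1)+1\le da$ steps on it.

First we count copying steps. Fix a record and a group that holds it during some time interval. Once a child of this group is empty within the interval, it keeps the same copying job until the interval ends. Completing that job ends the interval. So the children receive at most $a\cdot da$ steps during the interval. A record is held by at most $D$ groups, each for one interval. Hence there are at most $DM\cdot da^2$ copying steps.

Next we count creating steps. At most $DM$ steps write $\mathsf{new}$ or $\mathsf{move}$. Cutting the execution after each of them gives at most $DM+1$ phases, and jobs do not change within a phase.

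Suppose that a node works on a creating job of $g$. The parent of $g$ is empty, and by line 1 it has no job. So the parent is the root or a resting group. At most one group of each depth is resting. Thus at most $Da$ groups receive creating steps in a phase, and there are at most $(DM+1)\cdot Da\cdot da$ such steps in total.

Adding the two bounds gives
$$a^D\le(2DM+1)\,Dda^2 .$$
Since $D$ and $d$ are constants, $M=\Omega(a^{D-2})=\Omega(n^{1-\epsilon})$. Some $j$ is the first entry of at least $M/D$ records, and Lemma 7 completes the proof. ∎

Let $L\le n$ be the length guaranteed by Lemma 8. Run a $T$-round simulation on independent random polynomials. For some fixed depth $j$, the output contains a chain of length $L$ at depth $j$ with probability at least $1/(2D)$.

Apply Corollary 2 with the groups of depth $j$ as the parts, treating the polynomials of all other depths as public coins. Here $w=O(n^2\log n)$, so $s=n^4$ is large enough for every $T<n$. If $T+2\le L$, we get $1/(2D)\le 3/n^3$, which is false. This proves the following.

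**Theorem 9.** *For every fixed $\epsilon\in(0,1)$ there is an orderless-local algorithm, with $O(\epsilon^{-2})$ possible values and polynomial-size private inputs, whose simulation on $K_n$ requires $\Omega(n^{1-\epsilon})=\Omega(\Delta^{1-\epsilon})$ CONGEST rounds.*

### 3.2 Binary values

We now give a general reduction to one-bit values. Let $\mathcal S$ be a deterministic orderless-local algorithm with $\ell$-bit values, on a graph $G$ of maximum degree $\Delta$. Put $K=\ell(\Delta+1)$.

Form a graph $G^*$ by replacing each node $v$ with a clique $C_v$, divided into $K$ *buckets* of $2K$ nodes each. Join $C_u$ and $C_v$ completely whenever $uv\in E$. Every node of $C_v$ receives the input of $v$, and identifiers indicate cliques and buckets.

A bucket is *sealed* if one of its nodes has value $1$. A sealed bucket *stores* the triple $(e,i,\beta)$ if its number of zeros is
$$2(e\ell+i)+\beta,\qquad 0\le e\le\Delta,\quad 0\le i<\ell,\quad\beta\in\{0,1\}.$$
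We say that $v$ is *finished* if, for some $e$, the buckets of $C_v$ store a triple $(e,i,\beta_i)$ for every $i$. The *decoded value* of $v$ is then $\beta_0\cdots\beta_{\ell-1}$.

Suppose that $v$ is not finished. Let $e$ be its number of finished neighbors. Let $\alpha\in\{0,1\}^\ell$ be the value that $\mathcal S$ gives $v$ when exactly these neighbors are assigned, with their decoded values. Let $i$ be the least index for which $C_v$ stores no triple $(e,i,\cdot)$. The *target* of $v$ is
$$\tau_v=2(e\ell+i)+\alpha_i\le 2K-1 .$$
Every node of $C_v$ can compute it.

> **Algorithm 3:** `Binary`$(\mathcal S)$, the rule for a node of $C_v$
>
> 1. If its bucket is sealed, write $1$.
> 2. Otherwise, if $v$ is not finished and the bucket has exactly $\tau_v$ zeros, write $1$.
> 3. Otherwise, write $0$.

**Lemma 10.** *For every order on $G^*$, all nodes of $G$ finish, and their decoded values are the output of $\mathcal S$ for some order on $G$.*

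*Proof.* A sealed bucket receives no more zeros, so stored triples never change. After $v$ finishes, no further bucket of $C_v$ is sealed, so its decoded value never changes either.

While $v$ is not finished, $\tau_v$ does not decrease. Indeed, $e$ does not decrease, and any increase of $e$ increases $\tau_v$. While $e$ is fixed, the set of finished neighbors is fixed, so $\alpha$ is fixed and $i$ does not decrease.

It follows by induction that, while $v$ is not finished, every unsealed bucket of $C_v$ has at most $\tau_v$ zeros. Suppose that $v$ never finishes. At the end no bucket of $C_v$ is unsealed, since it would have $2K$ zeros. Each sealing stores a triple with a new pair $(e,i)$. There are $K$ buckets and $K$ pairs, so all pairs are stored. Then $v$ is finished, a contradiction.

Consider the step at which $v$ finishes. The last triple carries the current number $e$ of finished neighbors. The other triples with this $e$ were stored when the same neighbors were finished. So the decoded value is the current $\alpha$. At most one node finishes in each step, and ordering the nodes by finishing time gives the required execution. ∎

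Apply the reduction to `Chain` on $K_m$, with $\ell=\Theta(\log n)$. Then $G^*$ is a clique on $2\ell^2m^3$ nodes. Choose the largest $m$ for which this is at most $n$, and let the remaining nodes of $K_n$ write $0$ and be ignored. By Lemmas 3 and 10, every execution decodes to a chain of length $m$.

Suppose that $T\le m-2$, and apply Corollary 2 with the cliques $C_v$ as the parts. Here $w=O((n^2/m)\log n)$, so a suitable $s=\Theta(n^2)$ is large enough. The simulation succeeds with probability at most $3/n^3$. We obtain the following.

**Theorem 11.** *There is an orderless-local algorithm, with values in $\{0,1\}$ and private inputs of $O(n^2)$ words, whose simulation on $K_n$ requires $\Omega((n/\log^2n)^{1/3})$ CONGEST rounds.*

### 3.3 Removing the private inputs

Take a hard instance on a clique of $k$ nodes, with inputs of $s$ words, so that $k$ plays the role of $n$ above. Give the clique edges weight $1$. Attach $s$ leaves to each node, and let the weight of its $j$-th pendant edge encode $j$ and the $j$-th word of its input. The new graph has $k(s+1)$ nodes, maximum degree $k-1+s$, and weights of $O(\log k)$ bits.

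In the new rule, a leaf takes a fixed value. A clique node reads its input from the pendant edges and applies the old rule to its clique neighbors. Every execution restricts to an execution of the old rule.

In Corollary 2, put each leaf in the part of its neighbor and ignore its fixed output. Messages on pendant edges never leave a part, and the bandwidth is still $O(\log k)$. So the earlier proofs apply with the same parameters up to constants:

| Hard instance on $K_k$ | $s$ | Nodes | Lower bound |
|---|---|---|---|
| `Chain` | $\Theta(k^2)$ | $\Theta(k^3)$ | $k-1$ |
| `Chain`, broadcast | $\Theta(k)$ | $\Theta(k^2)$ | $k-1$ |
| `Binary`(`Chain`) | $\Theta(k^2)$ | $\Theta(k^3)$ | $\Omega((k/\log^2k)^{1/3})$ |

Padding with isolated nodes gives the result for all large $n$.

**Theorem 12.** *There are orderless-local algorithms whose only inputs are $O(\log n)$-bit edge weights and whose simulation on $n$-node graphs requires:*

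1. *$\Omega(n^{1/3})$ CONGEST rounds, with $O(\log n)$-bit values;*
2. *$\Omega(\Delta)$ broadcast CONGEST rounds for $\Delta=\Theta(\sqrt n)$, with $O(\log n)$-bit values;*
3. *$\Omega(n^{1/10})$ CONGEST rounds, with values in $\{0,1\}$.*

## A Pointer chasing in an arbitrary order

We prove Theorem 1. By averaging, we may fix the public coins.

**The states.** After each round we reveal some information in addition to the board. A *state* consists of everything revealed so far. For each player $i$, it specifies a set $H_i$ of polynomials and a set $Q_i\subseteq\mathbb F$ with the following properties.

- **(I1)** Conditioned on the state, the polynomials are independent, and $h_i$ is uniform on $H_i$.
- **(I2)** All polynomials in $H_i$ agree on $Q_i$.
- **(I3)** For all $x\notin Q_i$ and all $y$, we have $\Pr_{h\in H_i}[h(x)=y]\le R^{-1/2}$.

Initially $H_i$ contains all $R^s$ polynomials and $Q_i=\emptyset$.

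In a round, the possible messages of player $i$ split $H_i$ into at most $2^w$ classes. We split each class into *cells* as follows, making all choices by a fixed rule.

> **Algorithm 4:** splitting a class $H'$
>
> While $H'$ is not empty:
>
> 1. Set $H''=H'$ and $Q''=Q_i$.
> 2. While some $x\notin Q''$ and $y$ satisfy $\Pr_{h\in H''}[h(x)=y]>R^{-1/2}$, restrict $H''$ to the polynomials with $h(x)=y$, and add $x$ to $Q''$.
> 3. Output the cell $(H'',Q'')$ and remove $H''$ from $H'$.

We reveal the cell that contains $h_i$, and it becomes the new $(H_i,Q_i)$. Given the previous state, this cell depends only on $h_i$, so (I1) is preserved. Properties (I2) and (I3) hold by construction.

**Analysis.** Call a round *costly* for player $i$ if the cell of $h_i$ is cut from a remainder with $|H'|<2^{-w}R^{-1/2}|H_i|$, where $H_i$ is the set before the round.

**Lemma 13.** *A given round is costly for a given player with probability at most $R^{-1/2}$. As long as no round has been costly for player $i$, we have $|Q_i|<s$.*

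*Proof.* Within a class, all cells cut from remainders below the threshold lie in the first such remainder. Summing over at most $2^w$ classes, these cells contain at most $R^{-1/2}|H_i|$ polynomials. This proves the first claim.

Suppose that none of the first $\rho\le r$ rounds is costly for $i$. Each restriction in line 2 keeps at least an $R^{-1/2}$ fraction of the polynomials. Hence, at every moment in the construction of the cell of $h_i$ in round $\rho$,
$$|H''|\ \ge\ R^{s}\,\bigl(2^{-w}R^{-1/2}\bigr)^{\rho}\,R^{-|Q''|/2}.$$
If $|Q''|\le s$, then exactly $R^{s-|Q''|}$ polynomials of degree less than $s$ take prescribed values on $Q''$. So $|H''|\le R^{s-|Q''|}$. Comparing the two bounds gives
$$|Q''|\le\rho(2w/b+1)<s.$$
Points are added one at a time, starting from the empty set, so their number never reaches $s$. ∎

A chain is *known* in a state if $y_{t-1}\in Q_{i_t}$ for all $t$. By (I2), the state determines its known chains. Let
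$$Y=\{0\}\cup\{h_i(x): i\in[m],\ x\in Q_i\}.$$
The state also determines $Y$.

Let $Y$ and $Q_i$ refer to the state before a round, and let $Q_j^+$ refer to the state after it. The round has a *collision* if there are players $i\ne j$ and a point $x\in Y\setminus Q_i$ with $h_i(x)\in Q_j^+$.

**Lemma 14.** *The probability that some round is costly for some player, or has a collision, is at most $(rm+rm^3s^2)/\sqrt R$.*

*Proof.* By Lemma 13, costly rounds contribute at most $rm/\sqrt R$. It remains to bound the probability of a collision while all sets $Q_i$ and $Q_j^+$ have size below $s$.

Condition on a state before a round in which all $|Q_i|<s$. Then $|Y|\le ms$. Fix $i\ne j$ and $x\in Y\setminus Q_i$. The set $Q_j^+$ depends only on $h_j$, which is independent of $h_i$ by (I1). Therefore (I3) gives
$$\Pr\bigl[h_i(x)\in Q_j^+\text{ and }|Q_j^+|<s\bigr]\le s/\sqrt R .$$
Take a union bound over $i$, $j$, $x$ and the $r$ rounds. ∎

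**Lemma 15.** *If the first $\rho$ rounds have no collision, every chain known after them has length at most $\rho$.*

*Proof.* The claim holds for $\rho=0$. Consider a chain known after round $\rho$. If it was known before that round, the induction hypothesis applies. Otherwise, let $t$ be the first index with $y_{t-1}\notin Q_{i_t}$ before the round.

The first $t-1$ elements were already a known chain. Hence $t\le\rho$ and $y_{t-1}\in Y$. If the chain had an element $t+1$, then $h_{i_t}(y_{t-1})=y_t\in Q^+_{i_{t+1}}$ with $i_{t+1}\ne i_t$, which is a collision. So the chain has length $t\le\rho$. ∎

*Proof of Theorem 1.* By Lemmas 14 and 15, the final state has a known chain of length $r+1$ with probability at most $(rm+rm^3s^2)/\sqrt R$.

Condition on any other final state. It determines the announced sequence. If $y_{t-1}\in Q_{i_t}$ for every $t$, then the sequence is not a chain, since it would be a known one. Otherwise $y_{t-1}\notin Q_{i_t}$ for some $t$. By (I3), the equation $h_{i_t}(y_{t-1})=y_t$ then holds with probability at most $1/\sqrt R$.

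The total success probability is at most $(rm+rm^3s^2+1)/\sqrt R\le3rm^3s^2/\sqrt R$. ∎

## B First-fit allocation

We apply Corollary 2 to a natural greedy problem. There is a set of channels and a public catalogue of *bundles* of channels. Each node has a private ranked list of bundles, ending with the empty bundle.

An allocation gives each node a bundle from its list, so that adjacent nodes have disjoint bundles. It is *stable* if no node can switch to a higher-ranked bundle that is disjoint from those of its neighbors. Every Pareto-optimal allocation is stable. The role of interaction in allocation was studied for welfare maximization in [8].

First-fit, also called serial dictatorship, gives each visited node its best bundle that is still available. It is orderless-local. Its result is stable, because a bundle blocked by an earlier neighbor stays blocked. When every list is $\{1\},\{2\},\dots,\{\Delta+1\},\emptyset$, it is ordinary first-fit coloring.

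We use the network $K_n$ and polynomials with $s=n^4$. There are channels $\sigma_t$ for $t\in[n]$, and channels $\gamma_{t,i,\beta}$ for $0\le t\le n$, $i\in[b]$ and $\beta\in\{0,1\}$. Write $x[i]$ for the $i$-th bit of a word $x$. The bundles of *level* $t\in[n]$ are
$$S(t,x,y)=\{\sigma_t\}\ \cup\ \{\gamma_{t-1,i,1-x[i]}:i\in[b]\}\ \cup\ \{\gamma_{t,i,y[i]}:i\in[b]\}.$$
Two bundles of the same level intersect. The bundles $S(t,x,y)$ and $S(t+1,x',y')$ are disjoint exactly when $x'=y$. Bundles whose levels differ by at least two are disjoint.

Node $v$ ranks $S(1,0,h_v(0))$ first. It then lists the bundles $S(t,x,h_v(x))$ for $2\le t\le n$ and $x\in\mathbb F$, by increasing level, and finally the empty bundle.

**Lemma 16.** *Every stable allocation determines a chain of length $n$.*

*Proof.* Each level is used by at most one node. Suppose that some level is unused, and let $t$ be the smallest such level. If level $t+1$ is used, let $v$ be its user. Otherwise, let $v$ be any node that uses none of the levels $1,\dots,t-1$. Such a node exists because $t-1<n$.

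Let $x$ be the last argument of the bundle used at level $t-1$, or $x=0$ if $t=1$. Then $S(t,x,h_v(x))$ is disjoint from the bundles of all other nodes, and $v$ prefers it to its own bundle. This contradicts stability.

So all $n$ levels are used. Let node $v_t$ hold $S(t,x_t,y_t)$. The lists give $x_1=0$ and $y_t=h_{v_t}(x_t)$, and disjointness gives $x_{t+1}=y_t$. Thus $(v_1,y_1),\dots,(v_n,y_n)$ is a chain. ∎

Corollary 2, with one node per part, now rules out $T\le n-2$.

**Theorem 17.** *Finding a stable allocation on $K_n$ with probability at least $1/2$ requires $n-1$ CONGEST rounds. This holds for a catalogue and lists of polynomial size, and for bundles of $O(\log n)$ channels. The same bound holds for finding a Pareto-optimal allocation. First-fit finds a stable allocation in $n-1$ rounds when a message can hold the name of a bundle.*
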